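# Where Minima Stability Enforces Smoothness in Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A single hidden-layer ReLU network $f$ that is a stable minimum for step size $\eta$ is known to satisfy $\int|\Delta f|\,\rho\le 1/\eta-1/2$, where $\rho$ is the inverse Radon transform of a data-dependent function. This bounds an average curvature only if $\rho$ is nonnegative, and then only where $\rho$ has mass. We study its sign and its location. In dimension $d\ge2$, the weight $\rho$ is never nonnegative for a finite training set with at least two distinct inputs. It is nonnegative for every rotation invariant distribution if and only if $d\le7$. For log-concave data we give a nonnegative replacement. With constants independent of the dimension, the stability norm is bounded above and below by the average curvature of $f$ at slightly rescaled *midpoints of pairs of samples*. We prove that this location is sharp for gradient descent. For any whitened log-concave data in high dimension, stability gives no dimension-free control of the curvature at or beyond $1/\sqrt2$ times the radius of the data. In particular, it gives none at the data themselves.

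## 1 Introduction

Gradient descent (GD) and stochastic gradient descent (SGD) with step size $\eta$ are linearly stable only at minima whose Hessian has top eigenvalue at most $2/\eta$ (Wu et al., 2018). For shallow ReLU networks, this condition on the parameters restricts the predictor itself. Mulayoff et al. (2021) showed that in one dimension it bounds a weighted $L^1$ norm of $f''$. Nacson et al. (2023) treated inputs in $\mathbb R^d$. Their *stability norm* charges each neuron according to a nonnegative function $g$ on the space of hyperplanes. They also wrote their bound in input space, or *primal space*, as

$$\int_{\mathbb R^d}|\Delta f(x)|\,\rho(x)\,dx\le\frac1\eta-\frac12,\qquad \rho=\mathcal R^{-1}g, \tag{1}$$

where $\mathcal R$ is the Radon transform.

Inequality (1) suggests that a large step size makes the predictor smooth, but it does not say where. Moreover, $\mathcal R^{-1}$ does not preserve positivity. Nacson et al. examined $\rho$ in two planar examples. It changes sign for a dataset of two points, and it is positive for sufficiently regular rotation invariant data. We therefore ask:

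*When is the stability norm an average of the curvature of $f$, and over which part of the input space?*

In Sec. 3 we study the sign of $\rho$. It fails to be nonnegative for every nontrivial finite training set. For rotation invariant data there is a critical dimension: $\rho$ is always nonnegative when $d\le7$, and there are counterexamples for every $d\ge8$.

In Sec. 4 we replace $\rho$ by a probability distribution. Let $X,X'$ be independent samples from a log-concave distribution with covariance $\Sigma$. We show that the stability norm measures the average of $|\operatorname{tr}(\Sigma\nabla^2f)|$ at the midpoint $(X+X')/2$, up to an arbitrarily small rescaling of that point about the mean. The constants do not depend on $d$.

In high dimension the midpoints are far from the data. Whitened samples have norm about $\sqrt d$, while their midpoints have norm about $\sqrt{d/2}$. In Sec. 5 we show that the smoothness bias of GD ends at exactly this radius. The proof constructs stable networks, so no sharper analysis of the top eigenvalue can move the threshold.

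## 2 Background: the stability norm and its primal weight

Throughout, $d\ge2$ and $\sigma$ is the ReLU. The input $X\in\mathbb R^d$ has law $\mu$, with $\mathbb E\|X\|^2<\infty$. A finite training set corresponds to its empirical distribution. The letters $c,C$ denote positive absolute constants that may change from line to line.

Consider networks $f_\theta(x)=\sum_iw_i^{(2)}\sigma(x^\top w_i^{(1)}+b_i^{(1)})+b^{(2)}$ of any finite width, with pre-activations that are nonzero almost surely. Put

$$H(\theta)=\mathbb E\big[\nabla_\theta f_\theta(X)\nabla_\theta f_\theta(X)^\top\big].$$

For a finite training set, this is the Hessian of the quadratic loss at an interpolating minimum. For general $\mu$, it is the large-sample limit of that Hessian.

**Definition 1 (Stable function).** A function $f$ is *$\eta$-stable* if it has an implementation $\theta$ with $\lambda_{\max}(H(\theta))\le2/\eta$.

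The eigenvalue condition is equivalent to linear stability for GD, and necessary for SGD with any batch size (Mulayoff et al., 2021).

Every network can be written as $f(x)=\sum_ia_i\sigma(v_i^\top x-b_i)$ plus an affine function, with unit vectors $v_i$ and distinct knots $\{v_i^\top x=b_i\}$. Its stability norm is

$$\|f\|_{\mathcal R,g}=\sum_i|a_i|\,g(v_i,b_i),\qquad g(v,b)=\min\{\tilde g(v,b),\tilde g(-v,-b)\},$$

where

$$\tilde g(v,b)=\mathbb E\,\sigma(v^\top X-b)\cdot\big\|\mathbb E\big[(X,1)\mathbf 1_{v^\top X>b}\big]\big\|. \tag{2}$$

This is the weight of Nacson et al. (2023), with their conditional expectations multiplied out. Their Theorem 1 states that every $\eta$-stable $f$ satisfies

$$\|f\|_{\mathcal R,g}\le\frac1\eta-\frac12. \tag{3}$$

Their argument works for any $\mu$. Indeed, $\lambda_{\max}(H)\ge\|\mathbb E\nabla_\theta f_\theta(X)\|^2\ge1+2\|f\|_{\mathcal R,g}$, by the AM–GM inequality applied to each neuron.

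By the Fourier slice theorem, the primal weight $\rho=\mathcal R^{-1}g$ is the tempered distribution with

$$\hat\rho(sv)=\int_{\mathbb R}g(v,b)e^{-isb}\,db. \tag{4}$$

This function is bounded, since (2) gives $\int g(v,b)\,db\le\frac12\operatorname{Var}(v^\top X)\,\mathbb E\|(X,1)\|$. We write $\rho\ge0$ if $\rho$ is nonnegative as a distribution.

## 3 The sign of the primal weight depends on the dimension

The negative values found by Nacson et al. for two data points occur for every training set (see proof in App. A).

**Proposition 1.** If $\mu$ has finite support containing at least two points, then $\rho$ is not nonnegative.

We therefore turn to population distributions, starting with the most symmetric ones.

**Theorem 1 (Critical dimension).**

1. If $d\le7$, then $\rho\ge0$ for every rotation invariant $\mu$.
2. For every $d\ge8$, there is a mixture of the uniform distributions on two spheres centered at the origin for which $\rho$ is not nonnegative.
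3. For every $d$ and every rotation invariant $\mu$, there is a nonnegative measure $\rho_+$ with $g\le\mathcal R\rho_+\le\sqrt2\,g$.

The proof is in App. B. Nonnegativity of $\rho$ requires about $(d-1)/2$ derivatives of $g$, viewed as a function of $b^2$, to alternate in sign. We show that the Euclidean norm in (2) preserves the first three of these signs, which suffices up to $d=7$. In dimension eight, the required order of $7/2$ can fail. Part 3 shows that the failure costs at most a factor $\sqrt2$.

The standard examples have a nonnegative weight in all dimensions (see App. B.4).

**Proposition 2.** If $\mu=\mathcal N(0,s^2I)$, or $\mu$ is uniform on a sphere or ball centered at the origin, then $\rho\ge0$ for every $d$.

**Example: Gaussian data.** For $\mu=\mathcal N(0,I)$, the function $g(b)=g(v,b)$ does not depend on $d$. The proof of Prop. 2 shows that $t\mapsto g(\sqrt t)$ is completely monotone. By Bernstein's theorem, $g(b)=\int e^{-ub^2}d\pi(u)$ for a measure $\pi\ge0$. Since $g(b)\le Ce^{-b^2}$, this measure is supported on $u\ge1$. Hence $\rho$ is a mixture of the distributions $\mathcal N(0,sI)$ with $s\le1/2$, and the mixing weights do not depend on $d$. Thus $\rho$ has at most *half* the variance of the data. The next section explains this factor.

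## 4 Large step size biases to smoothness at midpoints

Let $\mu$ have a log-concave density, with mean $m$ and covariance $\Sigma$. Examples include all nondegenerate Gaussians and the uniform distributions on convex bodies. For independent $X,X'\sim\mu$ and $\tau>0$, define the rescaled midpoint

$$Y_\tau=m+\tau\Big(\frac{X+X'}2-m\Big).$$

We measure curvature by $\operatorname{tr}(\Sigma\nabla^2f)$, which equals $\Delta f$ for whitened data. For a network this is a sum of Dirac masses on hyperplanes. The average of its absolute value at a random point $Z$ is

$$\mathcal C_Z(f)=\sum_i|a_i|\,(v_i^\top\Sigma v_i)\,p_{v_i^\top Z}(b_i). \tag{5}$$

Here the projections of $Z$ are assumed absolutely continuous. For definiteness, we use the version $p_\xi(b)=\limsup_{\epsilon\downarrow0}\mathbb P(|\xi-b|<\epsilon)/(2\epsilon)$ of the density.

**Theorem 2 (Nonnegative primal form).** Let $\mu$ be log-concave, and put $L=1+\|m\|+\|\Sigma\|_{\rm op}^{1/2}$. For every network $f$ and all $0<\tau<1<\tau'\le2$,

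$$c\,\tau(1-\tau)^3\,\mathcal C_{Y_\tau}(f)\;\le\;\|f\|_{\mathcal R,g}\;\le\;\frac{CL}{\tau'-1}\,\mathcal C_{Y_{\tau'}}(f). \tag{6}$$

In particular, every $\eta$-stable $f$ satisfies

$$\mathcal C_{Y_\tau}(f)\le\frac{C}{\tau(1-\tau)^3}\Big(\frac1\eta-\frac12\Big). \tag{7}$$

The proof is in App. C. Midpoints appear because (2) is a product of two expectations. A neuron is charged only when two independent samples both activate it, and then their midpoint activates it too. Log-concavity supplies an approximate converse.

The covariance in (5) cannot be dropped. Applying (6) to single neurons and integrating over $b$ gives

$$c\,v^\top\Sigma v\le\int g(v,b)\,db\le CL\,v^\top\Sigma v.$$

All projections of a measure have the same mass. Hence any nonnegative weight on the ordinary Laplacian distorts the stability norm by a factor of at least $c/L$ times the condition number of $\Sigma$.

For a finite sample, (7) cannot hold for all neurons, since knots outside the convex hull of the sample cost nothing. It holds once knots near or beyond the edge of the sample are excluded (see App. C.3).

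**Corollary 1.** Draw $n\ge2$ training inputs independently from a log-concave $\mu$. With probability at least $1-\delta$, every $f$ that is $\eta$-stable for the empirical distribution satisfies (7), with the sum (5) restricted to knots having at least $C(d\log n+\log(2/\delta))$ training points on each side.

## 5 The bias stops at the midpoints

The stability norm gives only a lower bound on the top eigenvalue. Thus Thm. 2 leaves open whether stability controls the curvature farther out. We now show that it does not.

Fix $0<\eta<2$. For each $d$, let $X_d$ be any log-concave random vector in $\mathbb R^d$ with mean zero and covariance $I$. Define

$$\Gamma_d(Z)=\sup\big\{\mathcal C_Z(f):\ f\text{ is }\eta\text{-stable},\ \mathbb Ef(X_d)^2\le1\big\}.$$

The last constraint rules out examples that rely on large labels.

**Theorem 3 (Sharp radius).** If $\|Z_d\|/\sqrt d\to r$ in probability, where $1/\sqrt2\le r<\infty$, then $\Gamma_d(Z_d)\to\infty$. Consequently,

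$$\sup_d\Gamma_d(Y_\tau)<\infty\quad\Longleftrightarrow\quad\tau<1,$$

and $\Gamma_d(X_d)\to\infty$.

The proof is in App. D. The networks constructed there satisfy $\lambda_{\max}(H)<2/\eta$. Label a sufficiently large random training set by one of them. By the law of large numbers, that network is then a stable minimum for GD with high probability.

For spherical data we can compute the largest possible curvature exactly (see App. D.3).

**Proposition 3.** Let $X$ be uniform on the unit sphere in $\mathbb R^d$, with $d\ge4$. For $0<r<1$ and $0<\eta<2$,

$$\sup_{f\ \eta\text{-stable}}\mathcal C_{rX}(f)=\Big(\frac1\eta-\frac12\Big)\sup_{0\le b<r}\frac{p_{X_1}(b/r)}{d\,r\,g(b)}.$$

As $d\to\infty$, the $d$-th root of this quantity tends to $1$ if $r\le1/\sqrt2$. If $r>1/\sqrt2$, it tends to $\big(2r\sqrt{1-r^2}\big)^{-1}>1$.

So (3) loses nothing for these averages, and past the critical radius the curvature can be exponentially large in $d$.

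These negative results concern GD, and hence any guarantee based on the top eigenvalue alone. For SGD with batch size one, mean-square stability also implies $\operatorname{tr}H\le2/\eta$ (Wu & Su, 2023, Prop. 3.2). A trace bound reaches almost to the data (see App. C.4).

**Proposition 4.** Let $\mu$ be log-concave and $0<\tau<1$. Every implementation $\theta$ of $f$ satisfies

$$\operatorname{tr}H(\theta)\ge c\,\tau(1-\tau)^2\,\mathcal C_{m+\tau(X-m)}(f).$$

## 6 Related work

The weights $g$ and $\rho$ and the bound (3) are due to Nacson et al. (2023), who built on Mulayoff et al. (2021) and on the Radon description of shallow networks by Ongie et al. (2020). Their planar examples are the only earlier results on the sign of $\rho$ that we know of.

Later work derived generalization bounds from $g$. Qiao et al. (2024) treated univariate regression. Liang et al. (2025a) studied uniform data on a ball, and showed that neurons active on small caps cause a curse of dimensionality. The networks in Sec. 5 also use rarely active neurons, an idea we take from that work.

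Liang et al. (2025b) located the regularized part of the input space through half-space depth, controlling all neurons whose knots meet a region of large depth. For Gaussian data, a point of norm $r\sqrt d$ has depth $e^{-r^2d/2+o(d)}$, so bounds of that kind deteriorate exponentially for every fixed $r>0$. Theorem 2 controls an average instead. It is dimension-free for all $0<r<1/\sqrt2$, and Thm. 3 shows that this range is maximal.

Ma & Ying (2021) bounded input gradients at the training points under SGD stability, with a factor depending on the first-layer weights. DeVore et al. (2023) and Yang & Shi (2026) studied approximation rates under weighted constraints on the neurons. Mixup (Zhang et al., 2018) trains explicitly on convex combinations of pairs of samples. In Thm. 2, such points arise without any augmentation.

The link between rotation invariant distributions and multiply monotone functions is classical (Schoenberg, 1938; Williamson, 1956; Eaton, 1981). Theorem 1 resembles the solution of the Busemann–Petty problem, where the sign of an inverse spherical Radon transform also has a critical dimension (Gardner et al., 1999). The kernel expansion in App. D is in the spirit of El Karoui (2010).

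## 7 Conclusion

The primal weight of the stability norm is nonnegative for all rotation invariant data exactly up to dimension seven. For log-concave data in any dimension, it can be replaced by the distribution of slightly rescaled midpoints of pairs of samples. For whitened data, these midpoints mark the exact limit of the dimension-free smoothness that GD stability enforces. Our results describe the set of stable minima. They do not determine which of these minima is reached from a given initialization.

## A Proof of Proposition 1

**Lemma 1.** We have $\rho\ge0$ if and only if there is a finite nonnegative measure whose projection onto $v$ has density $g(v,\cdot)$ for almost every $v$. That measure is then $\rho$.

*Proof.* A nonnegative distribution is a measure. Since $\hat\rho$ is bounded, $\langle\rho,e^{-\epsilon\|x\|^2}\rangle$ stays bounded as $\epsilon\downarrow0$, so this measure is finite. Both sides of (4) are then continuous in $s$. For almost every $v$ they agree for all $s$, which identifies the projection. The converse follows directly from (4). ∎

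Let $x_1$ be a vertex of the convex hull of the data. Let $U$ be the nonempty open cone of vectors $\xi$ for which $x_1$ is the only maximizer of $\xi^\top x$ over the data.

Fix a unit vector $v\in U$. For $b\ge v^\top x_1$ we have $g(v,b)=0$. For $b$ slightly below $v^\top x_1$, the quantity $\tilde g(-v,-b)$ is bounded away from zero, so (2) gives

$$g(v,b)=\gamma\,(v^\top x_1-b),\qquad\gamma=\mu(\{x_1\})^2\sqrt{1+\|x_1\|^2}.$$

Suppose $\rho\ge0$. By Lemma 1, $\rho$ has compact support, and for almost every $\xi\in U$,

$$s^2\int e^{s\xi^\top(x-x_1)}d\rho(x)\longrightarrow\frac{\gamma}{\|\xi\|^2}\qquad(s\to\infty).$$

The left side is convex in $\xi$. Finite convex functions that converge on a dense subset of $U$ converge on all of $U$ to a convex function. Hence $\|\xi\|^{-2}$ is convex on $U$. But its second derivative in any direction orthogonal to $\xi$ is negative, and such a direction exists because $d\ge2$. ∎

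## B Proofs of Theorem 1 and Proposition 2

### B.1 Reduction to multiply monotone functions

Put $\alpha=(d-1)/2$, $\ell=\lceil\alpha\rceil$ and $D=-\frac{d}{dt}$. For $\beta>0$, let $\mathcal M_\beta$ consist of the almost everywhere finite functions on $(0,\infty)$ of the form

$$t\mapsto\int_{s>t}(s-t)^{\beta-1}d\nu(s),\qquad\nu\ge0.$$

The beta integral shows that $\mathcal M_{\beta'}\subset\mathcal M_\beta$ when $\beta'>\beta$.

Call a function $h$ *$j$-monotone* if $h,Dh,\dots,D^jh$ are nonnegative distributions. Products of $j$-monotone functions are $j$-monotone, by mollification and the Leibniz rule. For an integer $j\ge1$, a function vanishing at infinity lies in $\mathcal M_j$ if and only if it is $j$-monotone (Williamson, 1956).

The uniform distribution on the sphere of radius $\sqrt s$ has projected density proportional to $(s-b^2)^{\alpha-1}\mathbf 1_{b^2<s}$. If $\mu$ is rotation invariant, then $g(v,b)=g(b)$ and $\rho$ is rotation invariant. Lemma 1 therefore gives

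$$\rho\ge0\quad\Longleftrightarrow\quad\big(t\mapsto g(\sqrt t)\big)\in\mathcal M_\alpha. \tag{8}$$

Likewise, away from zero, $X_1$ has a density $b\mapsto p(b^2)$ with $p\in\mathcal M_\alpha$. Define

$$P(t)=\mathbb P(X_1>\sqrt t),\qquad Q(t)=\mathbb E\big[X_1\mathbf 1_{X_1>\sqrt t}\big],\qquad F(t)=\mathbb E\,\sigma(X_1-\sqrt t).$$

The complementary half-space has larger probability, larger mean activation, and a first moment of the same norm. Hence

$$g(\sqrt t)=FN,\qquad N=\sqrt{P^2+Q^2}.$$

Differentiation gives

$$DQ=\frac p2,\qquad DP=\frac p{2\sqrt t},\qquad DF=\frac P{2\sqrt t}. \tag{9}$$

The function $p$ is $(\ell-1)$-monotone, and $t^{-1/2}$ is $j$-monotone for every $j$. By (9), the functions $P,Q,F$ are $\ell$-monotone.

In particular, $F(P+Q)\in\mathcal M_\ell\subset\mathcal M_\alpha$. Since $N\le P+Q\le\sqrt2N$, this proves part 3 of Thm. 1.

### B.2 Dimensions up to seven

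By (8), it suffices to prove that $N$ is $\ell$-monotone.

For $d=2,3$ we have $\ell=1$, and $N$ is nonincreasing. For $d\ge4$, the functions $P,Q$ are nonnegative and convex, so $N$ is convex too. This settles $d=4,5$.

For $d=6,7$ it remains to prove $D^3N\ge0$. Here $p\in\mathcal M_{5/2}$, say $p(t)=\int(s-t)_+^{3/2}d\nu(s)$. Thus $p'$ is locally absolutely continuous. We first work on the interval $(0,t_0)$ where $p>0$. For $Z\in\{P,Q\}$, put

$$w_Z=Z\,DZ,\qquad r_Z=\frac{DZ}Z,\qquad k_Z=\frac{D^2Z}{DZ},\qquad r=\frac{DN}N.$$

Differentiating $N^2=P^2+Q^2$ three times gives, almost everywhere,

$$N\,D^3N=\sum_{Z\in\{P,Q\}}w_Z\Big[\frac{D^3Z}{DZ}+3(r_Z-r)(k_Z-r)\Big]. \tag{10}$$

*Step 1: bounds on $P$.* The function $p^{2/3}=\|(s-t)_+\|_{L^{3/2}(\nu)}$ is convex and nonincreasing in $t$. So is its product with $t^{-1/3}$. By (9), $(DP)^{2/3}$ is convex. Writing $k=k_P>0$, we obtain

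$$\frac{D^3P}{DP}\ge\frac{k^2}3.$$

Bounding $(DP)^{2/3}$ below by its tangent line at $t$ also gives

$$P(t)\ge DP(t)\int_0^\infty\Big(1-\frac{2kx}3\Big)_+^{3/2}dx=\frac{3\,DP(t)}{5k}.$$

Thus $r_P\le5k/3$.

*Step 2: comparison with $Q$.* We have $DQ=\sqrt t\,DP$ and $Q\ge\sqrt t\,P$. Hence $k_Q=k-1/(2t)\le k$ and $r_Q\le r_P$. Since $r=(P^2r_P+Q^2r_Q)/N^2$, it follows that $r_Q\le r\le r_P$. Moreover,

$$V:=\sum_Zw_Z(r_Z-r)=\sum_ZZ^2(r_Z-r)^2$$

satisfies $0\le V\le w_P(r_P-r)$.

*Step 3: the sign.* Replacing $k_Q$ by $k$ can only decrease (10), because $r_Q\le r$. Also $D^3Q\ge0$. Therefore

$$N\,D^3N\ge\frac{w_Pk^2}3+3(k-r)V.$$

This is nonnegative if $k\ge r$. If $k<r$, it is at least

$$w_P\Big[\frac{k^2}3-3(r-k)\Big(\frac{5k}3-r\Big)\Big]=\frac{w_P}3(4k-3r)^2\ge0.$$

So $D^2N$ is nonnegative and nonincreasing on $(0,t_0)$. If $t_0<\infty$, then $N$ vanishes beyond $t_0$, and $0\le DN\le DP+DQ\to0$ as $t\uparrow t_0$. Thus $D^2N$ has no atom at $t_0$ and is nonincreasing on $(0,\infty)$. This proves part 1. ∎

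### B.3 Dimensions eight and above

Now $\alpha\ge7/2$. Let $U$ be uniform on the unit sphere. Define $\gamma_1,\gamma_2>0$ by

$$\mathbb P\big(U_1>\sqrt{1-x}\big)\sim\gamma_1x^\alpha\quad(x\downarrow0),\qquad\gamma_2=\mathbb E\,\sigma(U_1).$$

For small $\delta>0$, let $X=U/\delta$ with probability $(\gamma_1/\gamma_2)\delta^{\alpha+1}$, and let $X=\delta U$ otherwise.

Set $t=\delta^2(1-\delta u)$ with $0<u<2$, and let $\delta\to0$. The inner sphere contributes $(1+o(1))\gamma_1\delta^\alpha u^\alpha$ to $P$, and $O(\delta^{\alpha+1})$ to $Q$ and $F$. The outer sphere contributes $O(\delta^{\alpha+1})$ to $P$, and $(1+o(1))\gamma_1\delta^\alpha$ to each of $Q$ and $F$. Consequently,

$$h_\delta(u):=\frac{g(\sqrt t)}{\gamma_1^2\delta^{2\alpha}}\longrightarrow h(u):=\sqrt{1+u^{2\alpha}}.$$

Suppose $\rho\ge0$ along a sequence $\delta\to0$. By (8), $h_\delta(u)=\int(u-s)_+^{\alpha-1}d\nu_\delta(s)$ with $\nu_\delta\ge0$. Thus $h_\delta$ is convex. The function $(h_\delta')^{1/(\alpha-2)}$ is also convex, being a multiple of $\|(u-s)_+\|_{L^{\alpha-2}(\nu_\delta)}$.

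Pointwise convergence of convex functions to a differentiable limit implies convergence of their derivatives. Hence $(h')^{1/(\alpha-2)}$ is convex on $(0,2)$, which means

$$(\alpha-2)h'h'''-(\alpha-3)(h'')^2\ge0. \tag{11}$$

Put $y=1+u^{2\alpha}$. Direct differentiation gives

$$\begin{aligned}
uh'&=\alpha(y-1)y^{-1/2},\\
u^2h''&=\alpha(y-1)y^{-3/2}\big[(\alpha-1)y+\alpha\big],\\
u^3h'''&=\alpha(y-1)y^{-5/2}\big[(\alpha-1)(\alpha-2)y^2-3\alpha y+3\alpha^2\big].
\end{aligned}$$

The left side of (11) therefore has the sign of

$$(\alpha-1)y^2-\alpha^2(2\alpha-5)y+\alpha^2(2\alpha-3).$$

Take $y=5$, which corresponds to a point $u\in(0,2)$. The value there is

$$25(\alpha-1)-\alpha^2(8\alpha-22)\le25(\alpha-1)-6\alpha^2=-(2\alpha-5)(3\alpha-5)<0.$$

This contradicts (11). So for all sufficiently small $\delta$, the weight $\rho$ is not nonnegative. This proves part 2. ∎

### B.4 Proof of Proposition 2

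For the sphere or ball of radius $R$, we have $p(t)\propto(R^2-t)^{\beta-1}$ on $(0,R^2)$, with $\beta=\alpha$ or $\beta=\alpha+1$ respectively. By (9), on this interval

$$\frac PQ=J(t):=\int_0^1\beta(1-w)^{\beta-1}\big((1-w)t+wR^2\big)^{-1/2}dw.$$

For a Gaussian, $P/Q=J(t):=\mathbb E(t+W)^{-1/2}$, where $W$ is an exponential random variable.

In each case $J$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, and its argument lies in $(-\pi/2,0)$ when $\operatorname{Im}t>0$. Thus $\sqrt{1+J^2}$ is holomorphic on the same domain, positive on $(0,\infty)$, and has negative imaginary part in the upper half-plane. Any function with these properties is a Stieltjes function, and so is completely monotone (Schilling et al., 2012, Cor. 7.4).

Hence $g(\sqrt t)=FQ\sqrt{1+J^2}$ is $\ell$-monotone, and (8) applies. ∎

## C Proofs for log-concave data

Fix a unit vector $v$, and put

$$s_v^2=v^\top\Sigma v,\qquad\xi=\frac{v^\top(X-m)}{s_v},\qquad\beta=\frac{b-v^\top m}{s_v}.$$

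Replacing $(v,b)$ by $(-v,-b)$ if necessary, assume $\beta\ge0$. In this appendix, $p$ is the density of $\xi$, $P(x)=\mathbb P(\xi>x)$ and $F(x)=\mathbb E\,\sigma(\xi-x)$. Let $q$ be the density of $(\xi+\xi')/2$, where $\xi'$ is an independent copy of $\xi$. The weight of the knot $(v,b)$ in $\mathcal C_{Y_\tau}$ is

$$s_v\,q(\beta/\tau)/\tau. \tag{12}$$

To prove Thm. 2 it suffices to compare (12) with $g(v,b)$.

The functions $p,q,P$ are log-concave. A log-concave density with mean zero and variance one satisfies $p\le1$, $p(0)\ge1/8$ and $1/e\le P(0)\le1-1/e$ (Lovász & Vempala, 2007, Lemmas 5.4 and 5.5). Since $p(x)\ge\min\{p(0),p(z)\}$ for $0\le x\le z$, it follows that

$$p(z)\le8p(x)\qquad(0\le x\le z). \tag{13}$$

### C.1 The lower bound in Theorem 2

Keeping only the last coordinate of the vector in (2) gives

$$g(v,b)\ge g_0(v,b):=s_v\min\big\{P(\beta)F(\beta),\,(1-P(\beta))(F(\beta)+\beta)\big\}\ge\frac{s_v}eP(\beta)F(\beta).$$

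Put $z=\beta/\tau$. We claim that

$$P(\beta)F(\beta)\ge c(1-\tau)^3q(z). \tag{14}$$

If $z\le1/8$, then $P(\beta)$ and $F(\beta)$ are at least $(1/e-1/4)/8$, while $q\le2$. So (14) holds in this case.

Suppose $z>1/8$. Integrating (13) over $[\beta,z]$ gives

$$P(\beta)\ge\frac{(1-\tau)z\,p(z)}8,\qquad F(\beta)\ge\frac{(1-\tau)^2z^2p(z)}{16}. \tag{15}$$

Log-concavity gives $p(z+s)p(z-s)\le p(z)^2$, and in particular $p(2z)\le8p(z)^2$. Splitting the next integral at $s=z$ and using (13), we obtain

$$q(z)=4\int_0^\infty p(z+s)p(z-s)\,ds\le4z\,p(z)^2+32\,p(2z)\le(4z+256)\,p(z)^2.$$

Since $4z+256\le Cz^3$, this proves (14). Comparing with (12) and summing over the knots gives the lower bound. ∎

### C.2 The upper bound in Theorem 2

We may assume $P(\beta)>0$. The hazard rate $p/P$ is nondecreasing, so $p(x)\ge P(x)/8$ for $x\ge0$. Hence $F(\beta)\le8P(\beta)$ and $P(x)\le e^{-x/8}$.

This tail bound holds in every direction $u$, so $\mathbb E\exp\big(u^\top(X-m)/(16s_u)\big)\le C$. By Jensen's inequality,

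$$\mathbb E\big[u^\top(X-m)\mid\xi>\beta\big]\le Cs_u\log\frac e{P(\beta)}.$$

Taking the supremum over unit vectors $u$ and using (2), we get

$$g(v,b)\le CL\,s_v\,P(\beta)^2\log\frac e{P(\beta)}. \tag{16}$$

Now put $z=\beta/\tau'$. The same hazard rate bound, applied to the midpoint, gives

$$q(z)\ge\tfrac18\,\mathbb P(\xi+\xi'>2z)\ge\tfrac18P(z)^2.$$

Log-concavity of $P$ gives $P(z)\ge P(\beta)^{1/\tau'}/e$. Since $2-2/\tau'\ge\tau'-1$ for $1<\tau'\le2$,

$$q(z)\ge c\,P(\beta)^{2-(\tau'-1)}\ge c(\tau'-1)P(\beta)^2\log\frac e{P(\beta)}.$$

Together with (12) and (16), this proves the upper bound. ∎

### C.3 Proof of Corollary 1

Let $\mu_n$ be the empirical distribution, and put $\omega=C(d\log n+\log(2/\delta))/n$. By the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Thm. 5.1), with probability at least $1-\delta$ all half-spaces $S$ satisfy

$$\mu_n(S)\le2\mu(S)+\omega,\qquad\mu(S)\le2\mu_n(S)+\omega.$$

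Suppose $S=\{v^\top x>b\}$ has $\mu_n(S)\ge9\omega$. Then $\mu(S)\ge4\omega$. Choose $b'>b$ so that $S'=\{v^\top x>b'\}$ has $\mu(S')=\mu(S)/2$. Then $\mu_n(S)\ge\mu_n(S')\ge\mu(S)/8$.

By log-concavity, the mass beyond $b+j(b'-b)$ is at most $2^{-j}\mu(S)$ for every integer $j\ge0$. Therefore

$$\mathbb E_\mu\,\sigma(v^\top X-b)\le2(b'-b)\mu(S)\le16\,\mathbb E_{\mu_n}\sigma(v^\top X-b).$$

Apply this to both sides of a knot. The empirical weight of that knot is then at least $g_0/128$. Appendix C.1 proved the lower bound for $g_0$, so (3), applied to $\mu_n$, completes the proof. ∎

### C.4 Proof of Proposition 4

Consider a neuron with input parameters $\omega(v,-b)$, where $\omega>0$, and output weight $u$. Its contribution to $\operatorname{tr}H$ is at least

$$\mathbb E\big[\omega^2\sigma(v^\top X-b)^2+u^2\mathbf 1_{v^\top X>b}\big]\ge2|u|\,\omega\,\mathbb E\,\sigma(v^\top X-b).$$

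For either orientation of the knot, the last expectation is at least $s_vF(\beta)$. By (15) and the case $z\le1/8$ of App. C.1, we have $F(\beta)\ge c(1-\tau)^2p(\beta/\tau)$. The weight of this knot in $\mathcal C_{m+\tau(X-m)}$ is $s_vp(\beta/\tau)/\tau$. Summing over neurons proves the claim. ∎

## D Proofs of Theorem 3 and Proposition 3

### D.1 Networks with random directions

Fix $A,\gamma>0$ and $b\ge0$. Let $w_1,w_2,\dots$ be independent copies of a random vector $w$, either Gaussian or uniform on the unit sphere. Consider

$$f_k(x)=\frac Ak\sum_{i=1}^k\sigma(w_i^\top x-b)+b^{(2)}.$$

Implement it with input parameters $\sqrt{A\gamma/k}\,(w_i,-b)$ and output weights $\sqrt{A/(\gamma k)}$.

The top eigenvalue of $H$ is the norm of the integral operator on $L^2(\mu)$ with kernel $\nabla_\theta f_k(x)^\top\nabla_\theta f_k(x')$. By the law of large numbers in $L^2(\mu\otimes\mu)$, this kernel converges almost surely to $1+AK$, where

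$$K(x,x')=\gamma K_1(x,x')+\gamma^{-1}(1+x^\top x')K_0(x,x'),$$

$$K_1(x,x')=\mathbb E_w\big[\sigma(w^\top x-b)\sigma(w^\top x'-b)\big],\qquad K_0(x,x')=\mathbb P_w(w^\top x>b,\ w^\top x'>b).$$

The $L^2(\mu\otimes\mu)$ norm of a kernel dominates its operator norm. Hence, if $1+A\|K\|_{\rm op}<2/\eta$, then $f_k$ is $\eta$-stable for all large $k$. The knots are almost surely distinct, so also

$$\mathcal C_Z(f_k)\longrightarrow A\,\mathbb E_w\big[(w^\top\Sigma w)\,p_{w^\top Z}(b)\big]. \tag{17}$$

### D.2 Proof of Theorem 3

Take $w\sim\mathcal N(0,I/d)$ and fix $b\ge1$. Let $G$ be standard normal with density $\varphi$. Write $P(b)=\mathbb P(G>b)$ and $F(b)=\mathbb E\,\sigma(G-b)$, so that $P(b)\le\varphi(b)/b$ and $F(b)\le\varphi(b)/b^2$.

Let $X,X'$ be independent copies of $X_d$, and put

$$s=\frac{\|X\|}{\sqrt d},\qquad s'=\frac{\|X'\|}{\sqrt d},\qquad\varrho=\frac{X^\top X'}{\|X\|\|X'\|}.$$

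We use two facts about whitened log-concave vectors. The thin-shell estimate of Guédon & Milman (2011) states that

$$\mathbb P(|s-1|\ge\epsilon)\le Ce^{-c\epsilon^3\sqrt d}\qquad(0<\epsilon\le1).$$

Also, the tail bound in App. C.2 implies $\mathbb Es^j\le C_j$ and $\mathbb E|X^\top X'|^j\le C_jd^{j/2}$ for each fixed $j$. In particular, $(s,s',\varrho)\to(1,1,0)$ in probability as $d\to\infty$.

*Step 1: the top eigenvalue.* The kernels $K_0,K_1$ are continuous functions of $(s,s',\varrho)$, bounded by $1$ and $ss'$ respectively. Hence $K_0\to P(b)^2$ and $K_1\to F(b)^2$ in $L^2$.

It remains to bound the kernel $(X^\top X')K_0$. The first two Hermite coefficients of $\mathbf 1_{sG>b}$ are $P(b/s)$ and $\varphi(b/s)$, and the squares of all its coefficients sum to at most one. Therefore

$$K_0=P(b/s)P(b/s')+\varphi(b/s)\varphi(b/s')\,\varrho+E,\qquad|E|\le\varrho^2.$$

Multiply these three terms by $X^\top X'$, and call the resulting kernels $T_0,T_1,T_2$. By the fourth moment bound on projections,

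$$\|T_0\|_{\rm op}=\sup_{\|u\|=1}\mathbb E\big[P(b/s)^2(u^\top X)^2\big]\longrightarrow P(b)^2.$$

On the event $\{s,s'\ge1/2\}$,

$$|T_1|\le4\varphi(b/s)\varphi(b/s')\frac{(X^\top X')^2}d,\qquad|T_2|\le\frac{16|X^\top X'|^3}{d^2}.$$

By Hölder's inequality, these bounds have $L^2$ norms at most $C\varphi(b)^2+o(1)$ and $Cd^{-1/2}$. Off that event, both kernels are bounded by $|X^\top X'|$, which contributes at most $C\sqrt d\,e^{-c\sqrt d}$ in $L^2$. Altogether, for an absolute constant $C_1$,

$$\limsup_{d\to\infty}\|K\|_{\rm op}\le\gamma F(b)^2+\gamma^{-1}C_1^2\varphi(b)^2.$$

With $\gamma=C_1\varphi(b)/F(b)$, the right side is at most $2C_1\varphi(b)^2/b^2$. Choose

$$A=\Big(\frac2\eta-1\Big)\frac{b^2}{4C_1\varphi(b)^2}.$$

Then $1+A\|K\|_{\rm op}<2/\eta$ for all large $d$.

*Step 2: the labels.* Set $b^{(2)}=-AF(b)$. As $k\to\infty$, $f_k(X)$ converges in $L^2(\mu)$ to $A\big(\mathbb E_G\,\sigma(sG-b)-F(b)\big)$. This is at most $A|s-1|$ in absolute value, and so tends to zero in $L^2$ as $d\to\infty$. Thus $\mathbb Ef_k(X)^2\le1$ when $d$, and then $k$, are large.

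*Step 3: the curvature.* Put $\zeta=\|Z_d\|/\sqrt d$. Given $Z_d$, the variable $w^\top Z_d$ has law $\mathcal N(0,\zeta^2)$. It is independent of the component of $w$ orthogonal to $Z_d$, whose mean squared norm is $1-1/d$. Integrating against nonnegative test functions of $b$ shows that, for almost every $b$ and all $d$,

$$\mathbb E_w\big[\|w\|^2p_{w^\top Z_d}(b)\big]\ge\Big(1-\frac1d\Big)\mathbb E\,\frac{\varphi(b/\zeta)}\zeta.$$

For any such $b\ge1$, Steps 1 and 2, together with (17) and Fatou's lemma, give

$$\liminf_{d\to\infty}\Gamma_d(Z_d)\ge\frac{A\,\varphi(b/r)}r\ge\frac cr\Big(\frac2\eta-1\Big)\,b^2\exp\Big[b^2\Big(1-\frac1{2r^2}\Big)\Big].$$

When $r\ge1/\sqrt2$, the right side tends to infinity with $b$. This proves the first assertion.

Finally, $\|X_d\|/\sqrt d\to1$ and $\|Y_\tau\|/\sqrt d\to\tau/\sqrt2$ in probability. This gives divergence for $X_d$ and for $\tau\ge1$. Boundedness for $\tau<1$ is (7). ∎

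### D.3 Proof of Proposition 3

Here $\Sigma=I/d$, so the weight of a knot in $\mathcal C_{rX}$ is $p_{X_1}(b/r)/(dr)$. The upper bound follows from (3).

For the lower bound, fix $0\le b<r$ and take $w$ uniform on the unit sphere in App. D.1. Let $P,Q,F$ be as in App. B, evaluated at $t=b^2$. Since $1+x^\top x'\ge0$ on the unit sphere, the kernel $K$ is nonnegative. By rotation invariance its row integrals are all equal. The Schur test then gives

$$\|K\|_{\rm op}=\mathbb EK(X,X')=\gamma F^2+\gamma^{-1}(P^2+Q^2).$$

The best choice of $\gamma$ makes this equal to $2g(b)$. Every $A<(1/\eta-1/2)/g(b)$ therefore gives stable networks, and (17) proves the identity.

For the asymptotics, we have $p_{X_1}(b)=c_d(1-b^2)^{(d-3)/2}$, with $c_d$ of order $\sqrt d$. This density decreases on $[0,1]$, so

$$Q=\frac{(1-b^2)\,p_{X_1}(b)}{d-1},\qquad Q\le P\le p_{X_1}(b),\qquad\frac{P^2}{2p_{X_1}(b)}\le F\le P.$$

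Uniformly in $b\le r$, the weight $g(b)$ thus equals $(1-b^2)^{d-3}$ up to factors polynomial in $d$. Up to such factors, the supremum in the proposition is

$$\Big[\max_{0\le t\le r^2}\frac{1-t/r^2}{(1-t)^2}\Big]^{(d-3)/2}.$$

If $r^2\le1/2$, the maximum is $1$, attained at $t=0$. Otherwise it is $1/(4r^2(1-r^2))$, attained at $t=2r^2-1$. ∎
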